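# Variational Bayesian Tree Search with Optimal Search Time

Claude

*Autonomous unpublished manuscript*

## Abstract

K-learning is a Bayesian reinforcement learning algorithm that samples actions from a Boltzmann distribution over risk-seeking values. Its regret bound is vacuous until the number of episodes exceeds the number of states $S$. We ask what it does before then. On a tree of depth $L$ with i.i.d. priors and noisy rewards, we show that K-learning finds the exactly optimal trajectory in $\exp(\Theta(\sqrt{\log S}))$ episodes. With probability $1-\epsilon$ its search time is within a *constant* factor, independent of $L$, of that of any given algorithm on the same tree, even one that sees noiseless rewards. The rescaled logarithm of this time converges in law to the maximum of a Brownian excursion. The result holds at the temperature that K-learning selects for itself, and every other fixed temperature needs $S^{\Omega(1)}$ episodes. For general deterministic environments, we bound the slowdown relative to any algorithm in terms of the amount by which the initial K-value overestimates the optimal return.

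## 1 Introduction and related work

In reinforcement learning (RL) an agent must discover good behavior by trial and error. Tabular theory measures the cost of this against the number of states, and its worst-case picture is now very sharp [10, 24]. However, when the state records all the actions taken so far, there are exponentially many states and the agent will see almost none of them. Worst-case bounds are then uninformative. A Bayesian agent may still do well, because its prior tells it how much to expect from the parts of the environment it has not seen.

O'Donoghue [18] introduced K-learning, which summarizes this expectation using an exponential utility. The agent solves a soft Bellman equation for its K-values and follows the associated Boltzmann policy. The temperature can be chosen by a convex program that minimizes the value of the initial state. Later work connected the method to probabilistic inference [19, 22]. In these analyses the temperature serves to balance two terms in a regret bound that grows with $\sqrt S$.

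In this work we ask how long K-learning takes to find the optimal trajectory when it can visit only a vanishing fraction of the states. The basic model for this question is a tree with independent random rewards. There the initial K-value is the annealed free energy of a directed polymer, and the solution of the convex program is the freezing temperature of Derrida and Spohn [8]. We show that this makes K-learning an optimal search algorithm up to a constant factor.

Search in random trees goes back to Karp and Pearl [13] and Aldous [5], who found trajectories within $\epsilon L$ of the optimum in time linear in $L$. For Bernoulli rewards, Pemantle [20] proved a lower bound that, combined with [9], is $L\exp(c\epsilon^{-1/2})$. Addario-Berry and Maillard [1] located the hardness threshold for trees with depth-dependent variances. These results concern approximate optima. The closest result to ours is due to Ho and Maillard [11, Theorem 1.9]. They show that sampling the low-temperature Gibbs measure, which concentrates on the very best leaves, takes at least $e^{c_\epsilon\sqrt L}$ queries with probability $1-\epsilon$. We know of no matching algorithm. For the exact optimum we determine the search time itself up to a constant factor, and hence also the random constant in its exponent. Soft-max backups have been used for tree search before [23], with asymptotic guarantees on a fixed tree.

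Our proofs rely on the theory of branching random walks [2, 3, 4, 7, 16, 17]. The lower bound refines the idea, used in [11, 20], that a successful search must enter an unusually good unexplored subtree. Potential barriers like the one we use also govern random walks in random environments on trees [12]. Our result for general environments combines the change of measure of [16], which resembles feel-good reweighting [25], with the probability-matching argument of [21] and a comparison to a null environment as in [6].

### 1.1 Summary of main results

- On a random tree, K-learning finds the optimal trajectory in order $e^{h^\star}/\sqrt L$ episodes, where $h^\star$ is an explicit random barrier of order $\sqrt L$. No algorithm is faster by more than a constant factor (Theorem 1).
- The temperature may be re-optimized in every episode or frozen at its first optimized value. Any other fixed temperature takes exponential time (Theorem 2).
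- In any deterministic environment with independent priors, K-learning competes with every algorithm at finding trajectories whose return is near the initial K-value. The bound involves neither the number of states nor the number of actions (Theorem 3).

## 2 Deterministic Markov decision processes

We consider a layered Markov decision process (MDP) with horizon $L$, $A\ge2$ actions, a fixed initial state and known deterministic transitions. We call a state-action pair $e=(s,a)$ an *edge* and write $\mu_e$ for its mean reward. In each episode the agent plays a trajectory $z$ of $L$ edges, whose mean return is $\mu(z)=\sum_{e\in z}\mu_e$.

**Assumption 1.** The means $\mu_e\in[0,1]$ are independent with known priors. Each visit to $e$ returns $\mu_e$ plus independent noise from a known, centered, $\sigma$-sub-Gaussian distribution.

Let $\mathcal F_t$ be the history before episode $t$, let $\mathbb E^t=\mathbb E(\cdot\mid\mathcal F_t)$, and let $n^t(e)$ be the number of visits to $e$ before episode $t$. The likelihood factorizes, so the posterior is a product over edges. Its factor at $e$ is the conditional law of $\mu_e$ given the first $n^t(e)$ rewards from $e$.

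**Assumption 2 (random tree).** Distinct action sequences lead to distinct states, and all edges have the same atomless prior $\nu$.

Under Assumption 2 there are $S=(A^L-1)/(A-1)$ states, and the optimal trajectory $z^\star$ is almost surely unique. We keep $A$, $\nu$ and the noise distribution fixed as $L$ grows.

### 2.1 Search time

The *search time* of an algorithm is the first episode in which it plays $z^\star$. We compare K-learning with *rivals*. A rival is any randomized algorithm that knows the prior and observes the exact mean of each edge it traverses. A rival can simulate noise for itself, so this class includes all ordinary RL algorithms, as well as the Bayes-optimal search strategy for any budget.

## 3 K-learning as a search algorithm

### 3.1 K-values and trajectories

At temperature $\tau>0$ the K-values satisfy

$$
K^t(s,a)=\tau\log\mathbb E^t e^{\mu_{(s,a)}/\tau}+\tau\log\sum_{a'}e^{K^t(s',a')/\tau},\tag{1}
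$$

where $s'$ is the next state and the second term is absent in the last layer. This is the operator of [18, Lemma 1] with known transitions. The algorithm stated in [18] replaces the first term by a count-based bound. We keep the exact certainty equivalent, and our results concern this version.

Let $\mathcal K^t(\tau)$ be the soft-max of the K-values at the initial state, and let $\pi^t(z)$ be the probability that the Boltzmann policy plays $z$. Unrolling (1) gives

$$
\mathcal K^t(\tau)=\tau\log\sum_z\mathbb E^te^{\mu(z)/\tau},\qquad \pi^t(z)=\mathbb E^te^{(\mu(z)-\mathcal K^t(\tau))/\tau}.\tag{2}
$$

### 3.2 Choosing the temperature

The convex program of [18] minimizes $\mathcal K^t(\tau)$ over $\tau\ge0$. At $\tau=0$ we define the value as a limit and allow any policy; the proof shows that this case does not arise on the relevant event.

Let $G$ be the cumulant generating function of $\nu$. On the random tree,
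$$\mathcal K^1(\tau)=L\tau\big(\log A+G(1/\tau)\big).$$
Since $\nu$ is atomless, $\lambda G'(\lambda)-G(\lambda)$ increases from $0$ to $\infty$. The unique minimizer is therefore $\tau_c=1/\lambda_c$, where $\lambda_cG'(\lambda_c)-G(\lambda_c)=\log A$. We set

$$
v=G'(\lambda_c),\qquad \varsigma^2=\lambda_c^2G''(\lambda_c),
$$

so that $\mathcal K^1(\tau_c)=Lv$. We allow any temperature rule satisfying

$$
\mathcal K^t(\tau_t)\le\mathcal K^t(\tau_c).\tag{3}
$$

This covers both solving the convex program in every episode and keeping $\tau_t=\tau_c$.

### 3.3 Deficits and the barrier

We identify each non-root node of the tree with the edge entering it, and each leaf with a trajectory. Write $|u|$ for the depth of node $u$ and $u_k$ for its ancestor at depth $k$. The *deficit* of $u$ and the *barrier* of the tree are

$$
U(u)=\frac1{\tau_c}\sum_{k=1}^{|u|}(v-\mu_{u_k}),\qquad h^\star=\max_{0\le k\le L}U(z^\star_k).
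$$

The deficit measures how far a partial trajectory has fallen behind the reward rate predicted by the initial K-value. The optimal trajectory finishes with a deficit of about $\frac32\log L$, but on the way it falls behind by order $\sqrt L$.

### 3.4 Search time analysis

> **Algorithm 1: K-learning on a random tree**
>
> For each episode $t=1,2,\ldots$
> 1. Choose $\tau_t$ satisfying (3).
> 2. Compute $K^t$ from (1) at temperature $\tau_t$.
> 3. In each state $s$, draw $a$ with probability proportional to $\exp(K^t(s,a)/\tau_t)$.

The K-values of unvisited subtrees are available in closed form. With $\tau_t=\tau_c$ only the values along the last trajectory change, so an episode costs $L$ one-dimensional posterior updates and $O(AL)$ arithmetic operations.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is a constant $C$ such that the following hold for all large $L$.*

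*(a) The search time $T_K$ of Algorithm 1 satisfies $\mathbb P\big(T_K\le Ce^{h^\star}/\sqrt L\big)\ge1-\epsilon$.*

*(b) The search time $T$ of every rival satisfies $\mathbb P\big(T\ge C^{-1}e^{h^\star}/\sqrt L\big)\ge1-\epsilon$.*

*Consequently $\mathbb P(T_K\le C^2T)\ge1-2\epsilon$ for every rival run on the same tree, and*

$$
\frac{\log T_K}{\varsigma\sqrt L}\ \Longrightarrow\ \max_{0\le s\le1}\mathbf e(s),
$$

*where $\mathbf e$ is a normalized Brownian excursion.*

All proofs are in the appendix. The intuition for (a) is that K-learning enters an unexplored node of deficit $h$ with probability about $e^{-h}/Z_t$, where the normalizer $Z_t$ soon falls to order $1/\sqrt L$. The optimal trajectory spends only a bounded number of steps near the top of its barrier, and those steps dominate the waiting time. Its other edges can be sampled many times at little extra cost, which is why noise loses only a constant factor.

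The proof also shows that the agent can use what it finds. On the same event, K-learning has played $z^\star$ at least $L^{12}$ times by the deadline in (a). From then on, among trajectories played that often, the one with the largest posterior mean return is within $2\tau_c/L$ of optimal.

The next theorem shows that the temperature selected by the convex program is the only fixed one that works.

**Theorem 2.** *Under Assumptions 1 and 2, run K-learning at a fixed temperature $\tau\in(0,\infty)$ with $\tau\ne\tau_c$. There is $c>0$ such that its search time exceeds $S^c$ with probability tending to one.*

### 3.5 General deterministic MDPs

A weaker form of optimality needs neither a tree nor identical priors.

**Theorem 3.** *Under Assumption 1, run K-learning at a fixed temperature $\tau>0$ for $M$ episodes, and run any rival on the same MDP for $N$ episodes. For every real $\Gamma$, the probability that the rival plays a trajectory with $\mu(z)\ge\mathcal K^1(\tau)-\tau\Gamma$ which K-learning does not play is at most*

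$$
2Le^{\Gamma}\sqrt{\frac NM\Big(1+\frac{\sigma^2}{\tau^2}(1+\log M)\Big)}.
$$

Thus if the initial K-value typically overestimates the optimal return by $O(\tau\log L)$, the slowdown relative to any rival is polynomial in $L$ and $\sigma/\tau$, up to a logarithm of the budget. Exponential dependence on $\Gamma$ is unavoidable: when the means are known, (2) plays a trajectory of return $\mathcal K^1(\tau)-\tau\Gamma$ with probability exactly $e^{-\Gamma}$.

## 4 Numerical example

For a binary tree with uniform priors, $G(\lambda)=\log((e^\lambda-1)/\lambda)$. This gives $\tau_c\approx0.190$, $v\approx0.815$ and $\varsigma\approx0.925$. Theorem 1 and the law of the excursion maximum [14] yield, for $y>0$,

$$
\lim_{L\to\infty}\mathbb P\big(T_K\le e^{y\varsigma\sqrt L}\big)=1+2\sum_{k\ge1}(1-4k^2y^2)e^{-2k^2y^2}.
$$

No rival has a higher limiting success probability at any of these budgets. The limit law of $\log T_K/\sqrt L$ has mean $\varsigma\sqrt{\pi/2}\approx1.16$, whereas $\log S\approx0.69L$.

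## 5 Conclusions

The temperature rule of K-learning was designed to tighten a regret bound. We have shown that on a random tree it also produces a search algorithm that is optimal up to a constant factor, while visiting only $S^{o(1)}$ states.

Our results concern search time under deterministic transitions and a correctly specified prior. They do not show that K-learning is optimal for cumulative regret or for finding coarse approximations to the optimum. With stochastic transitions the product formula (2) fails, and we leave that case open.

## A Appendix

We first prove Theorem 1, using four lemmas that follow it, and then prove Theorems 2 and 3. Positive constants $c,C$ may change from line to line. They may depend on $A$, $\nu$, the noise law and $\epsilon$, but never on $L$ or the rival. Except in Section A.6, $L$ is large.

**Notation.** Put $X_u=(v-\mu_u)/\tau_c$ and $b=\max(1,1/\tau_c)$. Each $X_u$ lies in an interval of length at most $b$ containing zero. The strictly convex function $\psi(\beta)=\log(A\,\mathbb Ee^{-\beta X})$ satisfies $\psi(1)=\psi'(1)=0$ and $\psi''(1)=\varsigma^2$. In particular $\psi\ge0$.

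The *data* of an edge are its mean and its whole noise sequence. The *environment* is the data of all edges. Let $\tilde{\mathbb P}$ be the law of a sequence of independent edges, each reweighted by the density $Ae^{-X}$. The partial sums $\zeta_n$ of their $X$-values form a centered random walk with step variance $\varsigma^2$. For nonnegative $f$ the definition gives the many-to-one formula

$$
\mathbb E\sum_{|u|=n}f(\text{data along }u)=\tilde{\mathbb E}\big[e^{\zeta_n}f\big].\tag{4}
$$

The deficits form a branching random walk in the boundary case, with bounded, non-lattice steps. The following published results therefore apply.

- **(F1)** With $r=\frac32\log L$, the variables $U(z^\star)-r$ are tight [2, 3].
- **(F2)** The path $\big(U(z^\star_{\lfloor sL\rfloor})/(\varsigma\sqrt L)\big)_{0\le s\le1}$ converges in law to $\mathbf e$ [7, Theorem 1.1].
- **(F3)** On the infinite tree there is an almost surely positive $D$ such that, for bounded continuous $f\ge0$,
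$$\sqrt n\sum_{|u|=n}e^{-U(u)}f\big(U(u)/\sqrt n\big)\to D\int_0^\infty f(\varsigma y)\,ye^{-y^2/2}\,dy$$
in probability. This combines [4] with [17, Theorem 1.2].
- **(F4)** For $y\ge0$ and either sign, $\tilde{\mathbb P}(\max_{k\le n}\pm\zeta_k\le y)\le C(1+y)/\sqrt{n+1}$ [15]. For every interval $I$, the Berry–Esseen theorem gives $\tilde{\mathbb P}(\zeta_n\in I)\le C(1+|I|)/\sqrt{n+1}$.

Let $d_{u,n}$ be the mean of $|X'-X_u|$ when $X'$ is drawn from the posterior after $n$ rewards and the true value $X_u$ is held fixed. Define

$$
R_u=\sup_{n\ge1}n^{1/4}d_{u,n},\qquad g_k=h^\star-U(z_k^\star),\qquad\kappa=\frac1{4b+2}.
$$

Lemma 2 provides positive constants $a,\eta,x,C$ such that the following event $\mathcal E$, which depends only on the environment, has probability at least $1-\epsilon$.

- **(E1)** $U(u)\ge-a$ and $R_u\le L$ for all $u$.
- **(E2)** $U(z^\star)\le r+a$, and $U(z^\star_k)\ge r-a$ for all $k\ge L/2$.
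- **(E3)** $4\eta\sqrt L\le h^\star\le x\sqrt L$, and $g_k\ge\eta\sqrt L$ for all $k\notin[\eta L,(1-\eta)L]$.
- **(E4)** $\sum_{k=1}^L(1+R_{z_k^\star})e^{-\kappa g_k/4}\le C$.

**Proof of Theorem 1(a).** Write $\beta_t=\tau_c/\tau_t$, $Z_t(\beta)=\sum_z\mathbb E^te^{-\beta U(z)}$ and $Z_t=Z_t(1)$. By (2), condition (3) reads

$$
Z_t(\beta_t)^{1/\beta_t}\le Z_t.\tag{5}
$$

Let $p_t(u)$ be the probability under $\pi^t$ of passing through $u$. Lemma 1 gives

$$
Z_t(\beta)\ge e^{-\beta bd+(L-d)\psi(\beta)}\quad\text{when }d=\lceil\log_At\rceil\le L,\tag{6}
$$

and, when $\beta_t<\infty$,

$$
p_t(u)\ge\Theta_t(u)^{-\beta_t},\qquad\Theta_t(u):=e^{\mathbb E^tU(u)+b}\,(n^t(u)+1)^{2b}Z_t\ \ge1.\tag{7}
$$

Set $h_0=\eta\sqrt L$, $t_0=\lceil e^{3h_0}\rceil$ and $t_1=\lfloor e^{x\sqrt L}\rfloor$. The process $Z_t$ is a nonnegative martingale with mean one, so $\sup_tZ_t\le1/\epsilon$ with probability at least $1-\epsilon$.

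For $\beta\ge2$, convexity gives $\psi(\beta)\ge\beta\psi(2)/2$. By (6), $Z_t(\beta)^{1/\beta}\ge e^{cL}$ for all $t\le t_1$ and $\beta\ge2$, including the limit $\beta=\infty$. Hence (5) forces $\beta_t\le2$ whenever $t\le t_1$ and $Z_t\le1/\epsilon$.

We use the following construction twice. Condition on an environment in $\mathcal E$, and choose a node $u$ and positive integer targets $m_1,\ldots,m_{|u|}$. Episode $t$ is in *stage* $k$ if $k$ is the least index with $n^t(u_k)<m_k$. It *succeeds* if it passes through $u_k$. Stage $k$ contains at most $m_k$ successes. During stage $k$ all earlier edges have met their targets, so

$$
\Theta_t(u_k)\le e^{U(u_k)+\rho+2b}\,m_k^{2b}Z_t,\qquad\rho=\sum_iR_{u_i}m_i^{-1/4}.\tag{8}
$$

*Step 1: nodes behind low barriers are learned.* Let $\mathcal N$ be the set of nodes all of whose proper ancestors have deficit at most $h_0+1$. For $u\in\mathcal N$ take all targets equal to $L^{12}$. Then $\rho\le1/L$ and $U(u_k)\le h_0+1+b$.

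By (7) and (8), an episode $t<t_0$ that is in some stage and has $Z_t\le1/\epsilon$ succeeds with conditional probability at least $e^{-5h_0/2}$. At most $L^{13}$ successes are needed. So the probability that $Z_t\le1/\epsilon$ throughout but a stage is still open at time $t_0$ is at most

$$
\mathbb P\big(\mathrm{Bin}(t_0-1,e^{-5h_0/2})\le L^{13}\big)\le\exp(-ce^{h_0/2}).
$$

There are at most $A^{L+1}$ nodes. After discarding an event of probability $o(1)$, (E1) therefore gives

$$
d_{u,n^t(u)}\le L^{-2}\quad\text{for all non-root }u\in\mathcal N\text{ and all }t\ge t_0.\tag{9}
$$

*Step 2: the normalizer falls to order $1/\sqrt L$.* Say that a trajectory *sinks* if its deficit goes below $-a-1$ before it has exceeded $h_0$. Let $W$ be the sum of $e^{-U(z)}$ over trajectories that do not sink. By (4), (F4) and optional stopping,

$$
\mathbb EW\le\tilde{\mathbb P}\big(\min_{k\le L}\zeta_k\ge-a-1\big)+\frac{a+1+b}{h_0}\le\frac C{\sqrt L}.
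$$

The maximal inequality gives $\sup_t\mathbb E^tW\le C/\sqrt L$ with probability at least $1-\epsilon$.

Fix $t\ge t_0$ and a leaf $z$. Let $u$ be the deepest node of $\mathcal N$ on its path, so that either $u=z$ or $U(u)>h_0+1$. Consider a posterior draw $X'$, with deficits $U'$. If
$$\sum_{k\le|u|}|X'_{u_k}-X_{u_k}|\le1,$$
then by (E1) the trajectory $z$ does not sink under $X'$.

Reweighting the posterior in proportion to $e^{-U'(z)}$ preserves independence and multiplies each marginal by a density of at most $e^b$. By (9) and Markov's inequality, the reweighted probability that $z$ sinks is at most $e^b/L\le1/2$. Summing over $z$ yields

$$
Z_t\le2\,\mathbb E^tW\le C/\sqrt L\qquad(t\ge t_0).\tag{10}
$$

*Step 3: the temperature cannot fall far below $\tau_c$.* Let $l=\lfloor L/2\rfloor$ and

$$
Y=\sum_{|u|=l}e^{-U(u)}\mathbf 1\{2x\sqrt L\le U(u)\le3x\sqrt L\}.
$$

Apply (F3) to a nonzero $f\le1$ supported in $[3x,4x]$. This gives $c_1>0$ such that $Y\ge c_1/\sqrt L$ with probability at least $1-\epsilon$. Stop at the first $t$ with $\mathbb E^tY\le\epsilon c_1/\sqrt L$. By the conditional Markov inequality, the probability that we stop and that $Y\ge c_1/\sqrt L$ is at most $\epsilon$. Thus $\inf_t\mathbb E^tY\ge\epsilon c_1/\sqrt L$ with probability at least $1-2\epsilon$.

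For $t\le t_1$, visited nodes contribute at most $t_1e^{-2x\sqrt L}\le e^{-x\sqrt L}$ to $\mathbb E^tY$. Unvisited nodes therefore contribute at least $c/\sqrt L$, and below them the posterior equals the prior.

Suppose that $t_0\le t\le t_1$ and $\beta_t=1+\delta$ with $0<\delta\le1$. Keeping only the trajectories through these unvisited nodes, and then using (5) and (10), we obtain

$$
\frac c{\sqrt L}\,e^{-3x\delta\sqrt L+L\psi(1+\delta)/2}\le Z_t(\beta_t)\le Z_t^{\beta_t}\le\frac C{\sqrt L}.
$$

Since $\psi(1+\delta)\ge c\delta^2$, this implies $\delta\le C/\sqrt L$.

Call episode $t$ *tame* if $Z_t\le C_1/\sqrt L$ and $\beta_t\le1+C_1/\sqrt L$. This is determined by $\mathcal F_t$. For a suitable $C_1$, we have shown that with probability at least $1-5\epsilon-o(1)$ the event $\mathcal E$ holds and every episode in $[t_0,t_1]$ is tame.

*Step 4: crossing the barrier.* Condition only on an environment in $\mathcal E$. Apply the stage construction to $z^\star$ with $m_k=\lceil e^{\kappa g_k}\rceil$. By (E4), $\rho\le C$. In a tame episode of stage $k$, (8) and (E3) give

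$$
\Theta_t(z_k^\star)\le Ce^{h^\star-g_k}m_k^{2b}/\sqrt L\le e^{x\sqrt L}.
$$

Hence $\Theta_t(z_k^\star)^{\beta_t}\le e^{C_1x}\Theta_t(z_k^\star)$. Stage $k$ has at most $m_k$ successes, so by (7) its expected number of tame episodes is at most

$$
Ce^{h^\star-g_k}m_k^{2b+1}/\sqrt L\le Ce^{h^\star-g_k/2}/\sqrt L.
$$

Sum over $k$ using (E4) and apply Markov's inequality. With conditional probability at least $1-\epsilon$, all stages together contain at most $Ce^{h^\star}/\sqrt L$ tame episodes.

Now intersect with the event from Step 3. By (E3), $t_0=o(e^{h^\star}/\sqrt L)$ and $e^{h^\star}/\sqrt L=o(t_1)$. So all stages end by episode $Ce^{h^\star}/\sqrt L$, with total failure probability at most $6\epsilon+o(1)$. Rescaling $\epsilon$ proves (a). ∎

For the remark after Theorem 1, note that $m_L\ge e^{\kappa\eta\sqrt L}\ge L^{12}$. By (E1), any trajectory played $L^{12}$ times has posterior mean return within $\tau_c/L$ of its true mean return.

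**Proof of Theorem 1(b).** Call a sequence $y_0,\ldots,y_n$ *$(p,q)$-guarded* if there are signs $s_1,s_2\in\{-1,1\}$ such that

$$
s_1(y_i-y_0)\le p\quad\text{and}\quad s_2(y_n-y_{n-i})\le q\qquad\text{for all }i\le n/3.
$$

For an integer $h\in[1,x\sqrt L]$, call $u$ an *$h$-crossing* if it is the first node on its path from the root with $U(u)\ge h$. Call a crossing *good* if $|u|\le(1-\eta)L$ and it has a descendant leaf $z$ such that $|U(z)-r|\le a$ and the deficits from $u$ to $z$ are $(1,2a)$-guarded.

When the rival first arrives at a node, the subtree below that node is independent of everything it has observed. By (4) and Lemma 3, a newly reached $h$-crossing is good with conditional probability at most

$$
e^{r+a-h}\cdot CL^{-3/2}=Ce^{-h}.
$$

Each episode meets at most one $h$-crossing.

Suppose that $\mathcal E$ holds and $T\le\gamma e^{h^\star}/\sqrt L$, and take $h=\lfloor h^\star\rfloor$. The $h$-crossing $z_k^\star$ on the optimal trajectory has $g_k<1$, so it is good by (E2) and (E3). It is reached within $\gamma e^{h+1}/\sqrt L$ episodes. A union bound over $h$ and over episodes gives

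$$
\mathbb P\big(T\le\gamma e^{h^\star}/\sqrt L\big)\le\epsilon+\sum_{1\le h\le x\sqrt L}\frac{\gamma e^{h+1}}{\sqrt L}\,Ce^{-h}\le\epsilon+C\gamma.
$$

Taking $\gamma$ small and rescaling $\epsilon$ proves (b).

Part (b) applies to K-learning itself, so $\log T_K-h^\star+\frac12\log L$ is tight. The limit law now follows from (F2). ∎

### A.1 Proof of visit probability lemma 1

**Lemma 1.** *Inequality (6) holds for every history and every $\beta>0$. Inequality (7) holds whenever $\beta_t<\infty$ satisfies (5).*

*Proof.* Give edge $e$ the weight $\mathbb E^te^{-\beta X_e}\ge e^{-\beta b}$. Let $Z_t^u(\beta)$ be the sum, over paths from $u$ to a leaf, of the product of the weights. Suppose $u$ has been visited $n$ times, and put $d=\lceil\log_A(n+1)\rceil$.

If $|u|+d\le L$, then one of the $A^d>n$ descendants at distance $d$ is unvisited. Its subtree has total weight $e^{(L-|u|-d)\psi(\beta)}$, so

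$$
Z_t^u(\beta)\ge e^{-\beta bd+(L-|u|-d)\psi(\beta)}.
$$

At the root $n=t-1$, and this is (6). If $|u|+d>L$, every path below $u$ has fewer than $d$ edges. In both cases $Z_t^u(\beta)\ge e^{-\beta bd}\ge(e^b(n+1)^{2b})^{-\beta}$.

By (2) and posterior independence,
$$p_t(u)=\mathbb E^t\big[e^{-\beta_tU(u)}\big]\,Z_t^u(\beta_t)/Z_t(\beta_t).$$
Jensen's inequality and (5) give $p_t(u)\ge\Theta_t(u)^{-\beta_t}$. Since $p_t(u)\le1$, it follows that $\Theta_t(u)\ge1$. ∎

### A.2 Proof of optimal trajectory lemma 2

**Lemma 2.** *For every $\epsilon>0$, the constants in (E1)–(E4) can be chosen so that $\mathbb P(\mathcal E)\ge1-\epsilon$ for all large $L$.*

*Proof.* We show that each property fails with arbitrarily small probability.

*(E1).* The sums $\sum_{|u|=n}e^{-U(u)}$ form a nonnegative martingale with mean one, so $\mathbb P(\min_uU(u)<-a)\le e^{-a}$. By Lemma 4, $\mathbb P(\max_uR_u>L)\le CA^{L+1}e^{-cL^2}\to0$.

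*(E2).* This is a standard barrier estimate, in the manner of [3, Lemma 3.3]. Using (F1), choose $a_0$ so that $\min_uU(u)\ge-a_0$ and $|U(z^\star)-r|\le a_0$ with high probability, and work on that event. Let $a>a_0$ be an integer, and let $k$ minimize $U(z_k^\star)$ over $k\ge L/2$. If (E2) fails, then $U(z_k^\star)\in(r-j-1,r-j]$ for some integer $j\ge a$.

Suppose first that $k\le3L/4$. The deficits on $[0,k]$ are $(a_0,r+a_0)$-guarded and end in $[-a_0,r]$. Those on $[k,L]$ are $(0,r+2a_0)$-guarded and end in $[r-a_0,r+a_0]$. By (4) and Lemma 3, the probability of this case, summed over $k$, is at most
$$CL\,e^r(\log L)^3L^{-3}\to0.$$

Suppose next that $k>3L/4$. The deficits on $[0,k]$ are $(a_0,0)$-guarded, because $2k/3>L/2$, and they end in $(r-j-1,r-j]$. The expected number of depth-$k$ nodes with these properties is at most $Ce^{-j}$. The continuation is $(0,j+1+a_0)$-guarded, with total increment in $[0,j+1+a_0]$. Independently of the path to it, a given node has such a continuation with probability at most

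$$
\min\{1,Ce^jj^2(L-k+1)^{-3/2}\}\le Ce^{3j/4}j^{3/2}(L-k+1)^{-9/8}.
$$

Summing over $k$ and $j$ gives $C\sum_{j\ge a}j^{3/2}e^{-j/4}$, where $C$ depends on $a_0$ but not on $a$. This is small for large $a$.

*(E3).* A Brownian excursion is continuous, vanishes at both endpoints and has a positive maximum. By (F2), for small $\eta$ and large $x$, with high probability $h^\star/\sqrt L\in[4\eta,x]$ and $U(z_k^\star)\le h^\star/2$ for all $k\notin[\eta L,(1-\eta)L]$.

*(E4).* Fix $k\in[\eta L,(1-\eta)L]$ and an integer $j\ge1$. Consider the leaves $z$ whose deficits stay at least $-a$, obey the inequalities in (E2), and never exceed $U(z_k)+j$. Their deficits are $(a,j+b)$-guarded on $[0,k-1]$, are $(j,2a)$-guarded on $[k,L]$, and end in $[r-a,r+a]$.

Apply (4), and use Lemma 3 on $[k,L]$ conditionally on the first $k$ edges. Edge $k$ is independent of the edges before it. So the expected sum of $1+R_{z_k}$ over these leaves is at most

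$$
e^{r+a}\cdot\frac{Cj}L\cdot\tilde{\mathbb E}(1+R)\cdot\frac{Cj}{L^{3/2}}\le\frac{Cj^2}L.
$$

Here $\tilde{\mathbb E}R<\infty$ by Lemma 4, since the density $Ae^{-X}$ is bounded.

For $g\ge0$ we have $e^{-\kappa g/4}\le\sum_{j\ge1}e^{-\kappa(j-1)/4}\mathbf 1\{g\le j\}$. On (E1) and (E2), the terms of (E4) with $k\in[\eta L,(1-\eta)L]$ therefore have bounded total expectation, and Markov's inequality applies. On (E1) and (E3), the other terms sum to at most $L(1+L)e^{-\kappa\eta\sqrt L/4}\to0$. ∎

### A.3 Proof of random walk lemma 3

**Lemma 3.** *For $n\ge0$ and $p,q\ge0$, let $\mathcal G$ be the event that $\zeta_0,\ldots,\zeta_n$ is $(p,q)$-guarded. For every interval $I$,*

$$
\tilde{\mathbb P}(\mathcal G)\le\frac{C(1+p)(1+q)}{n+1},\qquad\tilde{\mathbb P}(\mathcal G,\ \zeta_n\in I)\le\frac{C(1+p)(1+q)(1+|I|)}{(n+1)^{3/2}}.
$$

*Proof.* The two constraints involve the first and the last $\lfloor n/3\rfloor$ increments, which are independent blocks. Apply the first part of (F4) to each block, reversing the last one, and sum over the four choices of signs. For the second bound, condition on both blocks and apply the second part of (F4) to the remaining increments. ∎

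### A.4 Proof of posterior concentration lemma 4

**Lemma 4.** *Let an edge have any prior on $[0,1]$, and let $\mu'$ be a posterior draw after $n\ge1$ rewards. For all real $\lambda$,*

$$
\mathbb Ee^{\lambda(\mu-\mu')}\le e^{2\lambda^2\sigma^2/n}.\tag{11}
$$

*Moreover, $\mathbb P(R_u>y)\le Ce^{-cy^2}$ for all $y\ge0$.*

*Proof.* Let $\bar y$ be the mean of the $n$ rewards. The pairs $(\mu,\bar y)$ and $(\mu',\bar y)$ have the same law, so $\mu-\bar y$ and $\bar y-\mu'$ are both $\sigma/\sqrt n$-sub-Gaussian. The Cauchy–Schwarz inequality gives (11).

If $\sigma=0$ then $R_u=0$. Otherwise, Jensen's inequality and (11) give $\mathbb Ee^{\lambda\tau_cd_{u,n}}\le2e^{2\lambda^2\sigma^2/n}$. Chernoff's bound yields $\mathbb P(n^{1/4}d_{u,n}>y)\le2e^{-cy^2\sqrt n}$. For $y\ge1$, sum over $n$; for $y<1$, enlarge $C$. ∎

### A.5 Proof of Theorem 2

Let $\beta=\tau_c/\tau\ne1$; constants may now depend on $\beta$. For a single edge, let $w_n$ be the posterior mean of $e^{-\beta X}$ after $n$ rewards, and put $\ell_n=\log w_n-\psi(\beta)$. These variables are uniformly bounded, and $\ell_0=-\log A$.

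Let $P_n^\alpha$ be the law of the first $n$ rewards when the prior is reweighted in proportion to $e^{-\alpha X}$. Then $dP_n^\beta/dP_n^0=Ae^{\ell_n}$. By data processing, $\mathrm{KL}(P_n^1\|P_n^0)\le\tilde{\mathbb E}\log(Ae^{-X})=\log A$. For $n\ge1$ it follows that

$$
\tilde{\mathbb E}\ell_n=\mathrm{KL}(P_n^1\|P_n^0)-\mathrm{KL}(P_n^1\|P_n^\beta)-\log A\le-\mathrm{KL}(P_1^1\|P_1^\beta)<0.
$$

The last inequality holds because the two laws have different means.

Boundedness of $X$ gives $|\log w_n+\beta X|\le Cd_n\le CRn^{-1/4}$. Therefore $\bar\ell:=\sup_{n\ge n_0}\ell_n\le\ell_{n_0}+CRn_0^{-1/4}$. We can thus fix $n_0$ and $c_0>0$ so that each of $\ell_0,\ldots,\ell_{n_0-1},\bar\ell$ has $\tilde{\mathbb P}$-mean at most $-2c_0$.

Visit counts are nonincreasing along any trajectory. After truncation at $n_0$ there are at most $(L+1)^{n_0}$ such count sequences. By Hoeffding's inequality and a union bound, the $\tilde{\mathbb P}$-probability that some nonincreasing sequence $(n_k)$ has $\sum_k\ell_{k,n_k}>-c_0L$ is at most $e^{-cL}$.

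By (4), the probability that this happens on some leaf with $U(z)\le2\log L$ is at most $L^2e^{-cL}$. By (F1), with probability tending to one the environment satisfies $\sum_k\ell_{k,n_k}\le-c_0L$ along $z^\star$ for all nonincreasing counts.

For such an environment, (2) and (6) show that for every history with $t\le A^L$,

$$
\pi^t(z^\star)\le\frac{e^{-c_0L+L\psi(\beta)}}{Z_t(\beta)}\le e^{-c_0L+(\beta b+\psi(\beta))\lceil\log_At\rceil}.
$$

The sum of this bound over $t\le S^c$ tends to zero when $c$ is small enough. ∎

### A.6 Proof of Theorem 3

Write $\mathcal K=\mathcal K^1(\tau)$. Let $\mathcal B$ be the set of trajectories that the rival plays, and let $\mathcal P_t$ be the set that K-learning plays before episode $t$. We add a random *planted* trajectory $\xi$ by defining, for each event $F$,

$$
\mathbb Q(\xi=z,\ F)=\mathbb E\big[e^{(\mu(z)-\mathcal K)/\tau}\mathbf 1_F\big].
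$$

By (2), $\mathbb Q$ is a probability measure. The probability in the theorem is at most $e^\Gamma\,\mathbb Q(\xi\in\mathcal B\setminus\mathcal P_{M+1})$.

Let $\Pi_{e,n}$ be the posterior of edge $e$ after $n$ rewards. Let $\tilde\Pi_{e,n}$ be its normalized reweighting by $e^{\mu_e/\tau}$, and let $\Delta_{e,n}$ be the total variation distance between the two. Bayes' rule gives the following description of $\mathbb Q$.

- Given $\mathcal F_t$, the planted trajectory and the trajectory played in episode $t$ are independent draws from $\pi^t$.
- Given $\mathcal F_t$ and $\xi$, the means are independent, with laws $\tilde\Pi_{e,n^t(e)}$ on $\xi$ and $\Pi_{e,n^t(e)}$ elsewhere.

Fix $t\le M$ and condition on $\mathcal F_t$. Construct a second set of means $\mu^0$ edge by edge. Off $\xi$, set $\mu^0_e=\mu_e$. On $\xi$, give $\mu_e^0$ the law $\Pi_{e,n^t(e)}$ and couple it maximally with $\mu_e$. Then $\mu^0$ is independent of $\xi$.

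Run the rival on $\mu^0$ with the same internal randomness. Let $q(z)$ and $q(e)$ be the probabilities that this run plays $z$ and traverses $e$. Then $\sum_zq(z)\le N$ and $\sum_eq(e)\le NL$.

The two runs agree unless the run on $\mu^0$ traverses an edge with $\mu_e^0\ne\mu_e$. Whether it ever traverses $e$ depends only on its internal randomness and on the other edges. Therefore

$$
\mathbb Q(\xi\in\mathcal B\setminus\mathcal P_t\mid\mathcal F_t)\le\sum_{z\notin\mathcal P_t}q(z)\pi^t(z)+\sum_eq(e)p_t(e)\Delta_{e,n^t(e)}\le\sqrt{NI_t}+\sqrt{NLJ_t},\tag{12}
$$

where the last step uses Cauchy–Schwarz and $q^2\le q$, with

$$
I_t=\sum_{z\notin\mathcal P_t}\pi^t(z)^2,\qquad J_t=\sum_ep_t(e)^2\Delta_{e,n^t(e)}^2.
$$

The quantity $I_t$ is the conditional probability that episode $t$ plays $\xi$ for the first time, so $\sum_t\mathbb E_{\mathbb Q}I_t\le1$. Likewise $p_t(e)^2$ is the conditional probability that $e$ lies both on $\xi$ and on the played trajectory. Each count of an edge is used at most once, so

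$$
\sum_{t\le M}\mathbb E_{\mathbb Q}J_t\le\mathbb E_{\mathbb Q}\sum_{e\in\xi}\sum_{n=0}^{M-1}\Delta_{e,n}^2.
$$

By the inequalities of Pinsker and Jensen, with subscripts omitted,

$$
2\Delta^2\le\mathrm{KL}(\tilde\Pi\|\Pi)=\tilde\Pi[\mu/\tau]+\log\tilde\Pi[e^{-\mu/\tau}]\le\log\big(\tilde\Pi[e^{\mu/\tau}]\,\tilde\Pi[e^{-\mu/\tau}]\big).
$$

Given $\xi$, an edge $e\in\xi$ has a reweighted prior and unchanged noise, and $\tilde\Pi_{e,n}$ is its true posterior. Taking expectations and applying Jensen's inequality and (11) to that prior gives $\mathbb E_{\mathbb Q}[\Delta_{e,n}^2\mid\xi]\le\sigma^2/(\tau^2n)$ for $n\ge1$. Hence

$$
\sum_{t\le M}\mathbb E_{\mathbb Q}J_t\le L\Big(1+\frac{\sigma^2}{\tau^2}(1+\log M)\Big).
$$

Finally, $\mathcal P_t\subseteq\mathcal P_{M+1}$. Take expectations in (12), average over $t\le M$, and use concavity of the square root:

$$
\mathbb Q(\xi\in\mathcal B\setminus\mathcal P_{M+1})\le\sqrt{\frac NM}+L\sqrt{\frac NM\Big(1+\frac{\sigma^2}{\tau^2}(1+\log M)\Big)}.
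$$

The first term is at most the second, and multiplying by $e^\Gamma$ completes the proof. ∎
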